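# RATE: Manipulation-Proof LLM Judging with Optimal Coverage via Apportionment

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective LLM judging reports more verdicts when several Judges share one disagreement budget. We ask whether this gain survives when each Judge wants its own verdicts reported. Recalibration neutralizes inflated confidence, but it does not stop a Judge from giving safe and risky verdicts the same score. When no Judge is more accurate than the target, we show that this manipulation reduces coverage-maximizing pooling to separate per-Judge budgets in every equilibrium. We then determine how much of the gain can be saved. A manipulation-proof rule at tolerance $\alpha$ can guarantee a $1/(1+\eta)$ fraction of the pooled coverage at tolerance $\alpha/(1+\varepsilon)$, for every $\alpha$ and every panel, if and only if

$$\varepsilon^{1/3}+\eta^{1/3}\ge 1 .$$

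Our rule, RATE, attains the whole frontier. It has a finite-sample version with exact incentives and distribution-free disagreement control.

## 1 Introduction

An LLM Judge is useful only as far as its verdicts agree with human preferences. Selective evaluation enforces this by withholding doubtful verdicts (Jung et al., 2025; Badshah et al., 2026). If $R$ verdicts are reported and $V$ of them disagree with the human label, the aim is to report as many as possible subject to

$$\mathrm{mFDR}:=\mathbb E[V]/\mathbb E[R]\le\alpha . \tag{1}$$

With several Judges there are two standard ways to meet (1). *Groupwise* selection imposes it on each Judge separately. *Pooled* selection imposes it once, so that one Judge's safest verdicts pay for another's borderline ones (Cai & Sun, 2009). PACE (Anonymous, 2026) routes each instance to one Judge, recalibrates the confidences, and pools. Its ablations attribute part of its coverage to the shared budget.

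The three Judges in PACE's main panel come from three different vendors, and a vendor may care how many of its verdicts are accepted. Pooling asks it to donate its spare budget to competitors, and it can refuse. By giving its safe verdicts and some risky ones a common score, it obtains a perfectly calibrated bundle of risk $\alpha$. The bundle is accepted and leaves nothing for the others. This raises the question:

*How much of the benefit of a shared risk budget can be kept if no Judge may gain by making its confidence less informative?*

We answer it with **RATE** (**R**ank-based **A**pportionment for **T**ruthful **E**valuation). RATE (1) lets the pooled rule determine only how many verdicts are reported, (2) gives each Judge a claim that cannot grow when information is discarded, and (3) divides the total according to these claims.

The difficulty is that an honest Judge must receive at least what any of its bundles would have earned, yet must leave enough budget for the others. We show that these requirements are compatible exactly up to a cube-root curve, which comes from a three-term AM–GM inequality.

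For example, take $\alpha=15\%$ and compare with honest pooling at $14\%$. In equilibrium, the pooled rule can retain less than $8\%$ of that coverage. RATE retains $83.3\%$ on every panel, and no manipulation-proof rule has a better guarantee.

We make three contributions.

1. **Collapse of pooling.** If no Judge is more accurate than the target, every equilibrium of pooled selection has the groupwise coverage (Theorem 1).
2. **The exact frontier.** RATE attains the cube-root curve, and no rule, randomized or not, improves on it (Theorems 2 and 3).
3. **Finite samples.** With estimated risks, honest ranking remains exactly optimal at every sample size, even for coalitions (Theorem 4).

## 2 Related Work

**Pooled risk control.** Thresholding local false discovery rates is optimal under (1) (Sun & Cai, 2007), and pooling groups dominates treating them separately (Cai & Sun, 2009). Finner & Roters (2001) observed that an analyst can exploit an FDR constraint by adding obviously false hypotheses. These works and PACE take the scores as given. Bates et al. (2022) study testing with a strategic agent who decides whether to run a trial.

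**Strategic confidence.** Zhou et al. (2026) elicit confidence from LLM agents competing for top-$K$ slots through audited scoring. H. Chen et al. (2026) route queries by auction, and Arghal et al. (2026) analyze strategic miscalibration in delegation. Our evaluator makes no payments, and our manipulation leaves calibration intact. The bundle above is the optimal signal in the leading example of Kamenica & Gentzkow (2011). Au & Kawai (2020) study senders who use such signals to compete for one prize.

**Mechanisms without money.** The closest problem we know is the knapsack problem in which agents can hide items. It admits constant-factor strategyproof mechanisms (N. Chen et al., 2011; Feigenbaum & Johnson, 2015; Cembrano et al., 2024). There the capacity is given, whereas under (1) the agents supply the capacity and can withhold it.

We borrow three devices. Letting agents fill quotas with their best items comes from the knapsack literature. Moving a common price until the quotas reach a prescribed total is the divisor method of apportionment (Balinski & Young, 1982). Eliciting only a ranking follows Frankel (2014) and Su (2021). We know of no earlier equilibrium analysis or manipulation-proof coverage guarantee for pooled mFDR selection.

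## 3 Preliminaries

A frozen router sends each instance to a tier $G\in[M]$, with $\pi_g=\Pr(G=g)>0$. The assigned Judge returns a verdict and a real confidence $C$, and $D\in\{0,1\}$ indicates disagreement with the human label. A *panel* is a joint law of $(G,C,D)$. Its local risks are $\ell_g(c)=\Pr(D=1\mid G=g,C=c)$.

A *rule* maps each panel to reporting probabilities $\sigma_g(c)\in[0,1]$. The *share* of Judge $g$ is $x_g=\mathbb E[\mathbf 1\{G=g\}\sigma_g(C)]$, and the *coverage* is $\sum_g x_g$. The rule is *valid* at level $\alpha\in(0,1)$ if $\mathbb E[(D-\alpha)\sigma_G(C)]\le0$ on every panel.

The *error curve* $F_g(x)$ is the least disagreement mass incurred by reporting a share $x\in[0,\pi_g]$ from tier $g$. If $Q_g$ is the quantile function of $\ell_g(C)$ in that tier, then $F_g(x)=\int_0^xQ_g(u/\pi_g)\,du$. More generally, a *curve* is a continuous, convex, nondecreasing function on some $[0,\pi]$ that vanishes at $0$. The pooled coverage and the groupwise shares are

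$$\mathrm{OPT}(\beta)=\max\Big\{\sum_g y_g:\sum_gF_g(y_g)\le\beta\sum_g y_g\Big\},\qquad w_g=\max\{x:F_g(x)\le\alpha x\}.$$

PACE estimates the rule that attains $\mathrm{OPT}(\alpha)$.

Each Judge maximizes its share. It may *coarsen* its confidence, replacing $C$ by a function of $C$ and independent noise (Blackwell, 1953). The rule is then applied to the resulting panel, so recalibration is perfect. Any selection based on the new score is a randomized selection based on $C$. Hence coarsening can only raise $F_g$.

**Definition 1.** A rule is *coarsening-proof* if, on every panel, no Judge can increase its share by coarsening. For $\varepsilon,\eta\ge0$, a rule is *$(\varepsilon,\eta)$-competitive* at level $\alpha$ if it is valid at that level and its coverage on every panel is at least

$$\frac{1}{1+\eta}\,\mathrm{OPT}\Big(\frac{\alpha}{1+\varepsilon}\Big). \tag{2}$$

## 4 Method

RATE has one parameter $q\in[0,1]$. Put

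$$\varepsilon=q^3,\qquad \eta=(1-q)^3,\qquad \nu=\frac{1+\varepsilon}{1+\eta}\in[\tfrac12,2].$$

### 4.1 Fixing the Total

The total $T$ to be reported is the quantity (2). Coarsening can only lower it. RATE ignores how the pooled rule would divide this total, since that division is what rewards bundling.

### 4.2 Claims at a Common Price

Define the nonincreasing discount

$$\varphi(r)=\frac{(1+\varepsilon)(1-r)}{1+\varepsilon-r}\quad(0\le r\le1),\qquad \varphi(r)=0\quad(r>1),$$

with $\varphi\equiv1$ on $[0,1]$ when $\varepsilon=0$. At price $t>0$, the *claim* of Judge $g$ is

$$d_g(t)=\frac1{1+\eta}\,\sup_{0<y\le\pi_g}\;y\,\varphi\Big(\frac{F_g(y)}{ty}\Big). \tag{3}$$

Each bundle the Judge could form is thus discounted according to its average risk, and the Judge is credited with the best one. The claim is nondecreasing in $t$, nonincreasing in $F_g$, and tends to $\pi_g/(1+\eta)$ as $t\to\infty$.

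### 4.3 Apportionment

Let $\tau=\inf\{t>0:\sum_gd_g(t)\ge T\}\in[0,\infty]$. Write $d_g(\tau\pm)$ for the one-sided limits, with $d_g(0-)=0$ and $d_g(\infty\pm)=\pi_g/(1+\eta)$. For any $T\in[0,1/(1+\eta)]$,

$$\sum_gd_g(\tau-)\le T\le\sum_gd_g(\tau+).$$

Start from $x_g=d_g(\tau-)$. In the order $g=1,\dots,M$, raise $x_g$ to its cap $d_g(\tau+)$, stopping as soon as the sum equals $T$. We call $x$ the *apportionment of $T$*. RATE reports the lowest-risk share $x_g$ of each tier.

The case $q=0$ is especially simple. Run groupwise selection at a common tolerance, chosen so that it selects as many verdicts as the pooled rule. Then report the better half of each Judge's selection.

Appendix A gives the version that uses calibration data.

## 5 Theoretical Analysis

Section 5.1 describes the equilibria of pooled selection. Sections 5.2 and 5.3 establish the two sides of the frontier, and Section 5.4 treats finite samples. Appendix B contains all proofs.

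### 5.1 Collapse of the Pooled Budget

A *coarse correlated equilibrium* is a distribution over the Judges' coarsenings under which no Judge gains in expectation by switching to a fixed coarsening. Pure and mixed Nash equilibria are special cases.

**Theorem 1 (Equilibria are groupwise).** *Consider a valid rule that reports every verdict of local risk at most $\alpha$, as any coverage-maximizing rule does. Suppose $\Pr(D=1\mid G=g)\ge\alpha$ for all $g$. Then a pure Nash equilibrium exists, and in every coarse correlated equilibrium the expected share of Judge $g$ is $w_g$.*

*Moreover, for every $\varepsilon\ge0$ and $c>\varepsilon/\{(1+\varepsilon)(1-\alpha)\}$, there is such a panel with two Judges whose equilibrium coverage is less than $c\cdot\mathrm{OPT}(\alpha/(1+\varepsilon))$.*

Taking $\varepsilon=0$ shows that the loss is unbounded. To preserve any transfer between Judges on these panels, a rule must be willing to reject verdicts that meet the target on their own.

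### 5.2 Guarantees for RATE

**Theorem 2 (Achievability).** *For all $q\in[0,1]$, $\alpha\in(0,1)$ and $M\ge1$, RATE is coarsening-proof and $(q^3,(1-q)^3)$-competitive. No coalition of Judges can increase its total share by raising its members' error curves in any way.*

At one end, RATE keeps half of $\mathrm{OPT}(\alpha)$. At the other, it keeps all of $\mathrm{OPT}(\alpha/2)$.

### 5.3 Optimality

**Theorem 3 (Converse).** *Let $0\le q<1$ and $\alpha\le(1-q)(1-q^2)$. If a coarsening-proof rule is $(q^3,\eta)$-competitive at level $\alpha$ for every number of Judges, then $\eta\ge(1-q)^3$. For $q=0$, panels of two Judges already force this bound.*

**Corollary 1 (Cube-root law).** *Coarsening-proof $(\varepsilon,\eta)$-competitive rules exist for all $\alpha$ and $M$ if and only if $\varepsilon^{1/3}+\eta^{1/3}\ge1$.*

For sufficiency, apply Theorem 2 with $q=\min\{\varepsilon^{1/3},1\}$. For necessity, apply Theorem 3 with $q=\varepsilon^{1/3}$ and $\alpha$ small. The restriction on $\alpha$ is mild. At $\alpha=0.15$ it admits every $q\le0.7$, so the frontier at that level is exact for all coverage fractions from $50\%$ to $97\%$.

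### 5.4 Finite Samples

Let $n$ calibration instances and $m$ test instances be drawn i.i.d. from the panel. We condition on their tiers and assume that the tier counts $n_g,m_g$ are positive. Algorithm 1 uses only the order of the confidences within each tier, together with a margin $\Delta\ge0$ that may depend on the counts.

Let $\bar R$ and $\bar V$ be the numbers of reported test verdicts and of disagreements among them, averaged over the algorithm's final random step.

**Theorem 4 (Exact incentives and distribution-free control).**

*(a) Let $S\subseteq[M]$, and suppose $\ell_g$ is nonincreasing for each $g\in S$. Let the Judges order their verdicts in any way that depends only on the confidences and on independent randomness. For every $n,m,\Delta$, and whatever the other Judges do, the expected number of verdicts reported from $S$ is maximized by ordering them by decreasing confidence.*

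*(b) Let $\Delta=\sqrt{2\log(8M/\delta)}\sum_g\frac{m_g}{m}\big(n_g^{-1/2}+m_g^{-1/2}\big)$. On any panel, coarsened or not, with probability at least $1-\delta$,*

$$\bar V\le\alpha\bar R\qquad\text{and}\qquad \bar R\ge \frac{R_0}{1+\eta}.$$

*Here $R_0$ is the size of any test set that consists of an initial segment of each tier's order and contains at most $\alpha R_0/(1+\varepsilon)-3m\Delta$ disagreements.*

The comparison set in (b) may be chosen with knowledge of the test labels. Part (a) has no error term. In particular, a Judge cannot profit by adding noise in the hope of a lucky calibration sample.

## 6 Worked Example

Let $\alpha=0.15$. Judge 1 receives $20\%$ of the instances, half with local risk $0$ and half with local risk $0.32$. Judge 2 receives the rest, all with local risk $0.16$.

We run RATE with $\varepsilon=1/14$, so $1/(1+\eta)\approx0.8331$. Here $\mathrm{OPT}(0.14)=0.8$ and $\tau=0.16\cdot19/15$. Table 1 is computed from these population quantities.

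Table 1: Shares, coverage and agreement, in percent.

| Rule | Judge 1 | Judge 2 | Coverage | Agreement |
|---|---|---|---|---|
| Pooled, honest Judges | 14.12 | 80.00 | 94.12 | 85.00 |
| Pooled, any equilibrium | 18.82 | 0.00 | 18.82 | 85.00 |
| RATE, honest Judges (a dominant strategy) | 13.33 | 53.32 | 66.65 | 85.60 |

Under the pooled rule, Judge 1 gains under five points by bundling, and the evaluator loses seventy-five. Agreement stays on target, so an audit of agreement alone would show nothing.

## 7 Limitations

RATE is optimal in the worst case. It reports $T$ even when more would be safe, and groupwise selection can beat it on panels where pooling matters little. We do not determine the frontier for a fixed $M$ when $\varepsilon>0$, or for $\alpha>(1-q)(1-q^2)$.

Our model has a frozen router, no payments, and Judges whose information about their own errors is summarized by $C$. Theorem 1 concerns the population rule that PACE estimates. The margin in Theorem 4(b) is too conservative for a few hundred labels, although part (a) also holds with $\Delta=0$. We have not run experiments on real Judges.

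## 8 Conclusion

A shared disagreement budget relies on Judges revealing which of their verdicts are safest, and coverage-maximizing selection can penalize them for doing so. Separating the number of reported verdicts from their division among Judges removes this incentive. The unavoidable cost is described exactly by $\varepsilon^{1/3}+\eta^{1/3}=1$.

## A RATE Procedure

**Algorithm 1** (inputs: $\alpha$, $q$, $\Delta$)

1. Within each tier, order the calibration verdicts by decreasing confidence, breaking ties at random. Order the test verdicts in the same way.
2. Let $N_{g,k}$ count the disagreements among the first $k$ calibration verdicts of tier $g$. Let $H_g$ linearly interpolate the points $(k/n_g,N_{g,k}/n_g)$, $0\le k\le n_g$, and let $\underline H_g$ be its greatest convex minorant.
3. Put $\hat\pi_g=m_g/m$, and define the curve $\hat F_g(x)=\hat\pi_g\underline H_g(x/\hat\pi_g)$ on $[0,\hat\pi_g]$.
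4. With the convention $\max\emptyset=0$, compute
$$\widehat{\mathrm{OPT}}=\max\Big\{\sum_gy_g:\ \sum_g\hat F_g(y_g)+\frac{\Delta}{\nu}\le\frac{\alpha}{1+\varepsilon}\sum_gy_g\Big\}.$$
5. Let $x$ be the apportionment of $\widehat{\mathrm{OPT}}/(1+\eta)$ under the curves $\hat F_g$.
6. For each $g$, take a maximal interval containing $x_g/\hat\pi_g$ on which $\underline H_g$ is linear. Draw $v_g$ from its two endpoints with mean $x_g/\hat\pi_g$. Report the first $m_gv_g$ test verdicts of the tier, using unbiased random rounding to an adjacent integer.

## B Detailed Proofs

### B.1 Lemmas

Lemma 1 is the main inequality. Lemma 2 turns it into a bound on total error, and Lemma 3 supplies the incentives. Throughout this subsection, $\varepsilon=q^3$ and $\eta=(1-q)^3$.

**Lemma 1 (Claims leave enough budget).** *Let $F$ be a curve on $[0,\pi]$ with claim $d(t)$ given by (3). For all $t>0$ and $y\in[0,\pi]$,*

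$$(1+\varepsilon)\,t\,d(t)-F(d(t))\ \ge\ \nu\,\{ty-F(y)\}. \tag{4}$$

*Proof.* Replacing $F$ by $F/t$, assume $t=1$. Write $d=d(1)$, $s=1+\varepsilon$ and $u(x)=sx-F(x)$. We will use the identity

$$(s-r)\varphi(r)=s(1-r),\qquad 0\le r\le 1. \tag{5}$$

If $d=0$, then $F(y)\ge y$ for all $y$, and (4) holds. Suppose $d>0$. The function maximized in (3) is upper semicontinuous and at most $y$, so it attains its supremum at some $z>0$. Replacing $F(x)$ by $F(zx)/z$, assume $z=1$. With $r=F(1)\le1$ and $\phi=\varphi(r)$, we then have $d=\phi/(1+\eta)\le 1$.

*Case $y<d$.* By convexity, $e:=F(y)$ lies in $[0,ry]$, and $F(d)\le\{(1-d)e+(d-y)r\}/(1-y)$. It therefore suffices to show that

$$sd-\nu y+\nu e-\frac{(1-d)e+(d-y)r}{1-y}\ge0 .$$

The left side is affine in $e$, so we check the two endpoints. At $e=ry$ it equals $(s-r)d-\nu y(1-r)$, which is $\nu(1-r)(1-y)\ge0$ by (5).

At $e=0$, put $a=\phi-y>0$ and multiply by $(1+\eta)(1-y)$. The required inequality becomes $sa(1-y)\ge r(a-\eta y)$. Since $a-\eta y=a(1-y)+y(a-\eta)$, this is equivalent to

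$$(s-r)\,a\,(1-y)\ \ge\ r\,y\,(a-\eta). \tag{6}$$

If $a\le\eta$, then (6) is immediate. Otherwise $\eta<1$, so $\varepsilon>0$ and $s>r$. For any $a_1,a_2,a_3\in[0,1]$, two applications of AM–GM give

$$\Big(\prod_i a_i\Big)^{1/3}+\Big(\prod_i(1-a_i)\Big)^{1/3}\le1 .$$

Apply this to $1-y$, $a/(1-y)$ and $\eta/a$. These lie in $[0,1]$ and have product $\eta$. Hence

$$y\cdot\frac{1-\phi}{1-y}\cdot\frac{a-\eta}{a}\ \le\ (1-\eta^{1/3})^3=\varepsilon .$$

Substituting $1-\phi=\varepsilon r/(s-r)$ gives (6). In particular, the choice $y=0$ shows that $u(d)\ge0$.

*Case $y\ge d$.* Let $r'=F(y)/y$. If $r'\ge1$, the right side of (4) is nonpositive and we are done. Otherwise, concavity of $u$ with $u(0)=0$, followed by (3) and (5), gives

$$u(d)\ge\frac dy\,u(y)=d\,(s-r')\ge\frac{y\,\varphi(r')(s-r')}{1+\eta}=\nu y(1-r').\qquad\square$$

**Lemma 2 (Error of an apportionment).** *Let $y_g\in[0,\pi_g]$, and let $x$ be the apportionment of $T=\sum_gy_g/(1+\eta)$. Then $\sum_gF_g(x_g)\le\nu\sum_gF_g(y_g)$.*

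*Proof.* Suppose first that $0<\tau<\infty$. Letting $t\uparrow\tau$ and $t\downarrow\tau$ in (4) shows that

$$(1+\varepsilon)\tau z-F_g(z)\ge\nu\{\tau y_g-F_g(y_g)\}$$

at $z=d_g(\tau-)$ and at $z=d_g(\tau+)$. The left side is concave in $z$, so the inequality also holds at $z=x_g$. Now sum over $g$. The terms in $\tau$ cancel because $(1+\varepsilon)T=\nu\sum_gy_g$.

If $\tau=0$, then (4) with $y=0$ gives $F_g(d_g(t))\le(1+\varepsilon)t\pi_g$. Hence $F_g(x_g)\le F_g(d_g(0+))=0$.

If $\tau=\infty$, then $x_g=\pi_g/(1+\eta)$ and $y_g=\pi_g$ for all $g$. Convexity gives $F_g(x_g)\le F_g(y_g)/(1+\eta)\le\nu F_g(y_g)$. $\square$

**Lemma 3 (Monotonicity).** *Let $F'_g\ge F_g$ for $g\in S$, let $F'_h=F_h$ for $h\notin S$, and let $T'\le T$. The corresponding apportionments satisfy $\sum_{g\in S}x'_g\le\sum_{g\in S}x_g$.*

*Proof.* Suppose not. Then some $g\in S$ has $x'_g>x_g$. Since $T'\le T$, some $h\notin S$ has $x'_h<x_h$. Because $d'_g\le d_g$ and $d'_h=d_h$,

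$$d_g(\tau-)\le x_g<x'_g\le d_g(\tau'+),\qquad d_h(\tau'-)\le x'_h<x_h\le d_h(\tau+).$$

The first chain forces $\tau\le\tau'$ and the second forces $\tau'\le\tau$. So $\tau=\tau'$.

In the unprimed run, the chains show that $h$ was raised above its starting value while $g$ is below its cap. Hence $h<g$. In the primed run, $g$ was raised, since $x'_g>d_g(\tau-)\ge d'_g(\tau-)$, while $h$ is below its cap. Hence $g<h$, a contradiction. $\square$

### B.2 Proof of Theorem 1

Let $\Psi_g(x)=F_g(x)-\alpha x$, where $F_g$ is the uncoarsened curve. By definition, $\Psi_g>0$ on $(w_g,\pi_g]$. Also $\Psi_g(w_g)=0$, by continuity if $w_g<\pi_g$ and by the hypothesis if $w_g=\pi_g$. Coarsening only raises curves, so validity implies that under any coarsenings

$$\sum_g\Psi_g(x_g)\le0 . \tag{7}$$

Say that Judge $g$ *bundles* if it sends one score on its lowest-risk share $w_g$, randomizing at the boundary, and another score elsewhere. If $w_g>0$, the first score has local risk exactly $\alpha$ and is reported. Bundling therefore secures a share of at least $w_g$, whatever the others do.

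It follows that the expected shares in a coarse correlated equilibrium satisfy $\bar x_g\ge w_g$, so $\Psi_g(\bar x_g)\ge0$. Jensen's inequality and (7) give $\sum_g\Psi_g(\bar x_g)\le0$. Every term thus vanishes, and $\bar x_g=w_g$.

If all Judges other than $g$ bundle, their terms in (7) are nonnegative. Then $x_g\le w_g$ under every coarsening by $g$. Hence bundling by all Judges is a Nash equilibrium.

For the last assertion we use unnormalized masses. Take a small $\gamma>0$ and set $p=(1+\varepsilon)(\alpha+\gamma)/\alpha-1$. Judge 1 has mass $p$ at risk $0$ and mass $\alpha p/(1-\alpha)$ at risk $1$. Judge 2 has mass $1$ at risk $\alpha+\gamma$.

The hypothesis holds, with $w_1=p/(1-\alpha)$ and $w_2=0$. The zero-risk verdicts together with all of tier 2 have mass $1+p$ and average risk $\alpha/(1+\varepsilon)$. The coverage ratio is therefore at most $p/\{(1+p)(1-\alpha)\}$, and $p\to\varepsilon$ as $\gamma\downarrow0$. $\square$

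### B.3 Proof of Theorem 2

The coverage equals (2) by construction. Let $y$ attain $\mathrm{OPT}(\alpha/(1+\varepsilon))$. Lemma 2 gives

$$\sum_gF_g(x_g)\le\frac{\nu\alpha}{1+\varepsilon}\sum_gy_g=\alpha T,$$

which is validity. Raising the curves of a coalition can only lower $T$, so Lemma 3 gives the incentive claims. $\square$

### B.4 Proof of Theorem 3

**The case $0<q<1$.** Put $\lambda=\alpha/\{(1-q)(1-q^2)\}\le1$. A *sharp* Judge has risk $0$ on a fraction $q$ of its tier and risk $\lambda$ on the rest. A *flat* Judge is a sharp Judge that sends a constant score, so its risk is $(1-q)\lambda$.

Take $M$ tiers of equal mass, and let $x_g(S)$ be the share of Judge $g$ when $S$ is the set of sharp Judges and the others are flat. Let $b_j$ be the average of $Mx_g(S)$ over all pairs $(S,g)$ with $|S|=j$ and $g\in S$. Let $a_j$ be the corresponding average over pairs with $g\notin S$. Coarsening-proofness gives $x_g(S\cup\{g\})\ge x_g(S)$ for $g\notin S$. Averaging yields

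$$b_{j+1}\ge a_j . \tag{8}$$

Let $\theta=j/M\in[q,1)$. Reporting every flat Judge's verdicts and every zero-risk verdict gives coverage $1-\theta+\theta q$ and average risk

$$\frac{(1-\theta)(1-q)\lambda}{1-\theta+\theta q}\le\frac{(1-q)^2\lambda}{1-q+q^2}=\frac{\alpha}{1+q^3}.$$

A sharp Judge with share $b/M$ incurs error at least $\lambda(b-q)/M$. Averaging the validity and coverage guarantees over $|S|=j$ therefore gives

$$(1-\theta)\{(1-q)\lambda-\alpha\}a_j+\theta\{\lambda(b_j-q)-\alpha b_j\}\le0,$$

$$(1-\theta)a_j+\theta b_j\ge\frac{1-\theta+\theta q}{1+\eta}.$$

Take $k=\lceil qM\rceil$. Let $M\to\infty$ along a subsequence on which both $(a_k,b_k)$ and $(a_{k+1},b_{k+1})$ converge in $[0,1]^2$. We have $(1-q)\lambda-\alpha=\lambda(1-q)q^2$ and $\lambda-\alpha=\lambda q(1+q-q^2)$. Hence each of the two limits $(a,b)$ satisfies

$$(1-q)^2a+(1+q-q^2)b\le1,\qquad (1-q)a+qb\ge c:=\frac{1-q+q^2}{1+\eta}. \tag{9}$$

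Suppose $\eta<(1-q)^3$. Since $1+(1-q)^3=(2-q)(1-q+q^2)$, this means $c>1/(2-q)$. Subtracting $1-q$ times the second inequality in (9) from the first gives $b\le1-(1-q)c<c$. The second inequality then gives $a>c$. Thus $\lim b_{k+1}<c<\lim a_k$, contradicting (8).

**The case $q=0$.** Write $\kappa=1/(1+\eta)$ and take small $p,\omega>0$. Judge 1 has mass $p$, with risk $0$ on a fraction $\omega$ and risk $\alpha/(1-\omega)$ on the rest. Judge 2 has mass $1-p$ and constant risk $\alpha+\gamma$, where $\gamma=\alpha\omega p/(1-p)$.

If Judge 1 sends a constant score, its risk is $\alpha$. Then $\mathrm{OPT}(\alpha)=p$ and validity forces $x_2=0$, so $x_1\ge\kappa p$. By coarsening-proofness, $x_1\ge\kappa p$ on the original panel too.

On the original panel, $F_1(x)-\alpha x\ge-\alpha\omega(p-x)/(1-\omega)$. Validity therefore gives $x_2\le(1-\kappa)(1-p)/(1-\omega)$. The zero-risk verdicts exactly pay for all of tier 2, so $\mathrm{OPT}(\alpha)\ge1-p$. Hence

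$$\kappa(1-p)\le p+\frac{(1-\kappa)(1-p)}{1-\omega}.$$

Letting $p,\omega\to0$ gives $\kappa\le1/2$, that is, $\eta\ge1$. $\square$

### B.5 Proof of Theorem 4

**Part (a).** Given the data, step 6 reports $mx_g$ verdicts from tier $g$ in expectation. Increasing the counts $N_{g,k}$ for $g\in S$ raises the curves $\hat F_g$ and lowers $\widehat{\mathrm{OPT}}$. By Lemma 3, $Z=\sum_{g\in S}x_g$ is a nonincreasing function of these counts. It does not depend on the order of the test verdicts.

Condition on all confidences and on the randomness used to order the verdicts. The calibration disagreements are then independent Bernoulli variables with means $\ell_{G_i}(C_i)$.

Suppose that in a tier $g\in S$, positions $k$ and $k+1$ have means $p>p'$. Swapping these two verdicts changes no count except $N_{g,k}$. Fix all other labels. The outcomes $(0,0)$ and $(1,1)$ at these positions keep their probabilities. The swap moves probability $p(1-p')-p'(1-p)>0$ from the outcome $(1,0)$ to the outcome $(0,1)$, which has the smaller $N_{g,k}$. So the swap does not decrease $\mathbb E[Z]$.

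Finitely many such swaps sort every tier of $S$ by nondecreasing mean, and all sorted orders give the counts the same law. The honest order is sorted because $\ell_g$ is nonincreasing.

**Part (b).** We use the inequality of Massart (1990): the empirical distribution function of $N$ i.i.d. real variables is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2N\xi^2}$.

Fix a tier $g$. To a verdict with confidence $c$ and uniform tie-breaker $U'$, assign

$$U=\Pr(C>c\mid G=g)+U'\Pr(C=c\mid G=g).$$

Then $U$ is uniform on $[0,1]$, and step 1 almost surely sorts by increasing $U$. The function $J(u)=\Pr(D=1,U\le u\mid G=g)$ is 1-Lipschitz. On $[0,1]$ it is the distribution function of $U+2(1-D)$. Let $\hat J$ be its empirical version on the calibration sample.

Take $N=n_g$ and $\xi=\{\log(8M/\delta)/(2N)\}^{1/2}$. Except with probability $\delta/(2M)$, both $\hat J$ and the empirical distribution function of $U$ are uniformly within $\xi$ of their means.

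On this event, let $v\in[(k-1)/N,k/N]$ and let $U_{(k)}$ be the $k$th order statistic. Then $H_g(v)$ lies between $\hat J(U_{(k)}-)$ and $\hat J(U_{(k)})$, and $|v-U_{(k)}|\le\xi$. Hence $|H_g(v)-J(v)|\le2\xi$.

Define $H_g^{\rm test}$ as in step 2 from the test labels. The same argument applies to it with $N=m_g$. By a union bound, with probability at least $1-\delta$,

$$\sum_g\hat\pi_g\,\|H_g-H_g^{\rm test}\|_\infty\le\Delta . \tag{10}$$

Assume (10). If $\widehat{\mathrm{OPT}}=0$, nothing is reported and $\bar V=\bar R=0$. Otherwise, Lemma 2 applied to a maximizer in step 4 gives $\sum_g\hat F_g(x_g)\le\alpha\sum_gx_g-\Delta$. The functions $H_g$ and $\underline H_g$ agree at the endpoints used in step 6, so $\hat\pi_g\mathbb E_{v_g}[H_g(v_g)]=\hat F_g(x_g)$. Therefore

$$\frac{\bar V}{m}=\sum_g\hat\pi_g\,\mathbb E_{v_g}\big[H_g^{\rm test}(v_g)\big]\le\sum_g\hat F_g(x_g)+\Delta\le\alpha\sum_gx_g=\frac{\alpha\bar R}{m}.$$

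Finally, let a comparison set take $my_g$ verdicts from tier $g$. By $\underline H_g\le H_g$ and (10),

$$\sum_g\hat F_g(y_g)\le\frac{\alpha}{1+\varepsilon}\sum_gy_g-2\Delta .$$

Since $1/\nu\le2$, the vector $y$ is feasible in step 4. Thus $\bar R=m\,\widehat{\mathrm{OPT}}/(1+\eta)\ge R_0/(1+\eta)$. $\square$
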